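\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcounter{rem}
\newenvironment{remark}{\refstepcounter{rem}\par\medskip\noindent\textbf{Remark \therem.} }{\par\medskip}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Minimax rates for convolutional neural network image classifiers in a rotationally symmetric model}

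\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Binary classification of continuous images observed on a $\lambda\times\lambda$ grid is considered. For a $p$-smooth rotationally symmetric hierarchical max-pooling model, Kohler and Walter bounded the excess risk of a convolutional neural network classifier by a multiple of $(\log\lambda\,(\log n)^4\,n^{-2p/(2p+4)}+\epsilon_\lambda)^{1/2}$, where $\epsilon_\lambda$ is a resolution error. It is shown that under the same assumptions the minimax excess risk is of exact order $n^{-p/(2p+1)}+\epsilon_\lambda$, uniformly in $\lambda$. This follows from a result under a weaker assumption, which separates an interpolation error $\epsilon$ from the local contrast $\delta$ of the images. There the rate is $n^{-p/(2p+1)}+(\delta^3/n)^{p/(2p+4)}+\epsilon$, and all three terms are necessary if the hierarchy has at least two levels. The rates are attained, without logarithmic factors, by a least squares convolutional network classifier which uses no parameter of the model. The optimal rates under a margin condition are determined as well.

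\medskip
\noindent\emph{AMS classification:} Primary 62G05; secondary 62G20, 62C20.

\medskip
\noindent\emph{Key words and phrases:} Convolutional neural networks, image classification, margin condition, minimax rate of convergence, rotational symmetry.

\section{Introduction}

In many image classification tasks the label says whether some object is present, regardless of its position and orientation. Convolutional neural networks (CNNs) handle the position by pooling over translations, and the orientation can be handled by pooling over rotated filters, see, e.g., Dieleman, Willett and Dambre (2015) and Cohen and Welling (2016). Kohler and Walter (2022) proposed a statistical model for such tasks and proved a rate of convergence for CNN classifiers whose exponent does not depend on the number of pixels. In this article we show that their exponent is not the best possible one, and we determine the optimal rate.

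\subsection{Image classification}

Put $C_h=[-h/2,h/2]^2$. An image is a continuous function $\phi:C_1\to[0,1]$, and the set of images carries the Borel $\sigma$-algebra of the supremum norm. Let $(\Phi,Y),(\Phi_1,Y_1),\dots,(\Phi_n,Y_n)$ be independent and identically distributed pairs of an image and a label in $\{0,1\}$. Of an image $\phi$ only the pixel values $g_\lambda(\phi)=(\phi(u))_{u\in G_\lambda}$ are seen, where
\[
G_\lambda=\Big\{\frac{i-1/2}{\lambda}-\frac12\ :\ i=1,\dots,\lambda\Big\}^2 .
\]
We write $X=g_\lambda(\Phi)$ and $X_i=g_\lambda(\Phi_i)$. There are two a posteriori probabilities,
\[
\eta(\phi)=\PP\{Y=1\mid\Phi=\phi\}\quad\text{and}\quad\eta^{(\lambda)}(x)=\PP\{Y=1\mid X=x\},
\]
and they are related by $\eta^{(\lambda)}(X)=\E\{\eta(\Phi)\mid X\}$. The best classifier based on the pixels is $f^*=\one\{\eta^{(\lambda)}\ge1/2\}$. A classifier $f_n$ computed from $(X_1,Y_1),\dots,(X_n,Y_n)$ is judged by its expected excess risk
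\[
\RR(f_n)=\PP\{f_n(X)\ne Y\}-\PP\{f^*(X)\ne Y\}
=\E\big\{|2\eta^{(\lambda)}(X)-1|\,\one\{f_n(X)\ne f^*(X)\}\big\}.
\]

Kohler and Walter (2022) suppose that $\eta$ is the supremum, over all positions and orientations of a window, of a hierarchical composition of $(p,C)$-smooth functions of four variables. They also suppose that each smallest part of the window can be replaced by a nearby gray value at the price of an error $\epsilon_\lambda$. Their Theorem 1 states that a least squares CNN classifier satisfies
\begin{equation}\label{old}
\RR(f_n)\le \mathrm{const}\cdot\sqrt{\log(\lambda)\,(\log n)^4\,n^{-\frac{2p}{2p+4}}+\epsilon_\lambda}.
\end{equation}
Their proof in fact allows $\epsilon_\lambda^2$ in place of $\epsilon_\lambda$ under the root, so we do not count that change as a contribution of this article.

\subsection{Main results}

We show that under the assumptions which lead to \eqref{old} the minimax excess risk is of order
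\begin{equation}\label{new}
n^{-\frac{p}{2p+1}}+\epsilon_\lambda ,
\end{equation}
with constants independent of $n$, $\lambda$ and $\epsilon_\lambda$. So the effective dimension is one rather than four, and neither logarithmic factor is needed. The term $\epsilon_\lambda$, on the other hand, cannot be avoided by any classifier, even if $\eta$ is known.

The reason for the new exponent is that $\epsilon_\lambda$ bounds two different quantities at once. One is the error $\epsilon$ made by interpolating between pixels. The other is the contrast $\delta$ between neighboring pixels. If $\delta$ is small, the functions of four variables are evaluated only in thin tubes around curves. We treat $\epsilon$ and $\delta$ as free parameters and obtain the rate
\begin{equation}\label{general}
n^{-\frac{p}{2p+1}}+\Big(\frac{\delta^3}{n}\Big)^{\frac{p}{2p+4}}+\epsilon .
\end{equation}
It contains \eqref{new}, and it also covers images with sharp edges, for which \eqref{old} does not tend to zero. It is attained by a least squares CNN classifier whose definition involves only $n$ and $\lambda$, and it is optimal for hierarchies with at least two levels. We prove matching bounds under a margin condition too. Finally, we show that the classifier of Kohler and Walter itself attains \eqref{new} up to logarithmic factors once its depth is reduced.

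\subsection{Discussion of related results}

The hierarchical max-pooling model for discrete images is due to Kohler, Krzy\.zak and Walter (2022), who obtained the exponent $p/(2p+4)$. Walter (2021) added local pooling, and Kohler and Langer (2020) treated the cross-entropy loss. Kohler, Krzy\.zak and S\"anger (2024) analyzed stochastic gradient descent in this model, with a smaller exponent. These models have no rotational symmetry. Chen, Langer and Schmidt-Hieber (2022) and Kohler and S\"anger (2026) study a different setting, in which the images are random deformations of templates. For the rotationally symmetric model we know of no improvement of the exponent in \eqref{old} and of no lower bound.

That neural networks profit from covariates close to a low-dimensional set is known in regression, see, e.g., Jiao et al.\ (2023). Here the pixel vector need not be close to such a set. The low dimension appears inside the hierarchy. The margin condition goes back to Mammen and Tsybakov (1999) and Tsybakov (2004). For a smooth a posteriori probability on $\R^d$ and margin exponent $\beta$, Audibert and Tsybakov (2007) found the rate $n^{-p(1+\beta)/((2+\beta)p+d)}$. Our lower bounds use Assouad's method in the same way as they do. The additional difficulty is to control the supremum over a continuum of positions and angles.

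ReLU networks with weights from a finite set were used by Beknazaryan (2021), who obtained minimax regression rates up to logarithmic factors by counting the networks. Nagler (2026) removed the logarithmic factors for regression on a cube with bounded real weights. Our approximation result uses the squaring network of Yarotsky (2017). It also uses the idea of Kolmogorov and Tikhomirov (1959) that rounded Taylor polynomials at neighboring grid points differ by a bounded number of bits. This idea has been applied to networks by Yarotsky and Zhevnerchuk (2020) and, in a related form, by Nagler (2026). We need a version for a thin connected set, and we obtain it from a running maximum of polynomial minorants.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\sigma(t)=\max\{t,0\}$ for the ReLU function and $T(t)=\sigma(t)-\sigma(t-1)$ for truncation to $[0,1]$. The rotation of $\R^2$ by the angle $\alpha$ is $\rot_\alpha$. For $\mathbf k\in\N_0^d$ we put $|\mathbf k|=\sum_ik_i$ and $z^{\mathbf k}=\prod_iz_i^{k_i}$.

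Let $q$ be the largest integer smaller than $p$. A function $g:\R^d\to\R$ is $(p,C)$-smooth if it is $q$ times continuously differentiable and $|\partial^{\mathbf k}g(y)-\partial^{\mathbf k}g(z)|\le C\|y-z\|^{p-q}$ for all $y,z$ and all $|\mathbf k|=q$. Throughout, $p\ge1$ and $d\in\{1,4\}$.

The letter $c$ denotes positive constants which depend only on $p$ and $C$, and on the margin parameters where these occur. The letter $K$ denotes constants of the form $c^l$, where $l$ is the level of the model. Both may change from line to line.

If a $(p,C)$-smooth function has values in $[0,1]$, then its Taylor polynomial of degree $q$ at any point is bounded by $c$ on the unit cube around that point. By equivalence of norms on polynomials, all its derivatives of order at most $q$ are bounded by $c$. In particular it is Lipschitz continuous for $\|\cdot\|_\infty$ with a constant $\Lambda=\Lambda(p,C)\ge1$. (For $p=1$ this is immediate from the definition.)

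\subsection{Outline of the paper}

Section \ref{s2} recalls the model and Section \ref{s3} defines the classifiers. The results are stated in Section \ref{s4} and proven in Section \ref{s5}.

\section{The rotationally symmetric hierarchical max-pooling model}\label{s2}

As in Theorem 1 of Kohler and Walter (2022), the level $l\in\N$, the resolution $\lambda\in\N$, the width $h$ and the border distance $b$ always satisfy
\begin{equation}\label{par}
\lambda\ge2^l+2l-1,\qquad0<h\le\frac{2^l}{\sqrt2\,\lambda},\qquad b=\frac{2^l+2l-1}{2\lambda}.
\end{equation}
The center of the window ranges over $V=[-\frac12+b,\frac12-b]^2$. The corners of $V$ belong to $G_\lambda$.

The window is quartered $l$ times. This gives $4^l$ squares of side $h_0=h/2^l$, which we call leaves. To number them, put $e_{l,1}=0$ and let $e_{k-1,4s-3},\dots,e_{k-1,4s}$ be the points
\[
e_{k,s}+2^{k-2}(-1,-1),\quad e_{k,s}+2^{k-2}(1,-1),\quad e_{k,s}+2^{k-2}(-1,1),\quad e_{k,s}+2^{k-2}(1,1).
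\]
Then $e_s=e_{0,s}$, $s=1,\dots,4^l$, runs through $\{\pm\frac12,\pm\frac32,\dots,\pm\frac{2^l-1}2\}^2$. In a window with center $v$ and angle $\alpha$, leaf $s$ has center $v+h_0\rot_\alpha e_s$. The part of $\phi$ seen by a leaf with center $w$ and angle $\alpha$ is
\[
\phi_{w,\alpha}:C_{h_0}\to[0,1],\qquad\phi_{w,\alpha}(z)=\phi(w+\rot_\alpha z).
\]
The following is Definition 2 of Kohler and Walter (2022) with the recursion over subwindows written out.

\begin{definition}\label{model}
The function $\eta$ satisfies a \textbf{$(p,C)$-smooth rotationally symmetric hierarchical max-pooling model} of level $l$, width $h$ and border distance $b$ if
\[
\eta(\phi)=\sup_{v\in V}\ \sup_{\alpha\in[0,2\pi]}H\Big(\big(f_{0,s}(\phi_{v+h_0\rot_\alpha e_s,\,\alpha})\big)_{s=1,\dots,4^l}\Big).
\]
Here the $f_{0,s}$ map continuous functions $C_{h_0}\to[0,1]$ to $[0,1]$, and $H=H_{l,1}$ is given by $H_{0,s}(z)=z_s$ and
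\[
H_{k,s}=g_{k,s}(H_{k-1,4s-3},\dots,H_{k-1,4s})\qquad(k=1,\dots,l,\ s=1,\dots,4^{l-k})
\]
with $(p,C)$-smooth functions $g_{k,s}:\R^4\to[0,1]$.
\end{definition}

Let $D$ be the convex hull of $G_\lambda$. A \emph{cell} is a closed square of side $1/\lambda$ with corners in $G_\lambda$. For $v\in V$ and $0\le a\le1/(\sqrt2\lambda)$, in particular for $a=h_0$, \eqref{par} gives
\begin{equation}\label{inD}
\|a\,\rot_\alpha e_s\|\le\frac{2^l-1}{2\lambda}\qquad\text{and}\qquad v+a\,\rot_\alpha e_s\in D .
\end{equation}
Moreover $D\subseteq D':=[-\frac12+\frac{h_0}{\sqrt2},\frac12-\frac{h_0}{\sqrt2}]^2$, and $\phi_{w,\alpha}$ is defined for all $w\in D'$.

\section{Convolutional neural network image classifiers}\label{s3}

Let $\NN_d(L,r)$ be the set of functions $\R^d\to\R$ computed by fully connected ReLU networks with $L$ hidden layers of $r$ neurons and an affine output, all of whose weights and biases lie in $\frac12\Z\cap[-r,r]$. This set is finite, with
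\begin{equation}\label{count}
\log|\NN_d(L,r)|\le\big((d+1)r+L(r+1)^2\big)\log(4r+1).
\end{equation}
The bilinear interpolation of $x\in[0,1]^{G_\lambda}$ is
\[
\tilde x(w)=\sum_{u\in G_\lambda}x_u\,\sigma(1-\lambda|w_1-u_1|)\,\sigma(1-\lambda|w_2-u_2|)\qquad(w\in D).
\]
Our architectures are indexed by
\[
\Theta_n=\big\{(l',j,L,r)\in\{1,\dots,n\}^4:\ 2^{l'}+2l'-1\le\lambda\big\}.
\]
For $\theta=(l',j,L,r)$ form $V$ and $e_1,\dots,e_{4^{l'}}$ with $l'$ in place of $l$, and put
\[
a=\frac{j}{\sqrt2\,n\lambda},\qquad V_n=V\cap\Big(G_\lambda+\frac1{n\lambda}\Z^2\Big),\qquad A_n=\Big\{\frac{2\pi i}n:i=1,\dots,n\Big\}.
\]
The class $\F_\theta$ consists of the functions
\begin{equation}\label{cnn}
f(x)=\max_{v\in V_n}\ \max_{\alpha\in A_n}\ T\Big(N\big((\tilde x(v+a\,\rot_\alpha e_s))_{s=1,\dots,4^{l'}}\big)\Big),\qquad N\in\NN_{4^{l'}}(L,r).
\end{equation}

Such a function is the maximum of at most $n^3$ CNNs computed in parallel. Indeed, write $v=u+\xi$ with $u\in G_\lambda$ and $\xi\in\frac1{n\lambda}\{0,\dots,n-1\}^2$. For fixed $(\xi,\alpha)$ the map $x\mapsto(\tilde x(u+\xi+a\,\rot_\alpha e_s))_{u,s}$ is a convolutional layer with $4^{l'}$ channels and fixed filters of size $2^{l'}+3$. It is followed by layers with $1\times1$ filters, which compute $T\circ N$, and by global max-pooling over all $u$ with $u+\xi\in V$. All branches share the weights of $N$. Weight sharing between rotated branches was suggested for this model in Remark 4 of Kohler and Walter (2022).

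We select $\theta$ by splitting the sample. Let $n\ge2$, $n_1=\lceil n/2\rceil$, and let $\ell$ be a loss function. For each $\theta\in\Theta_n$ let $\eta_{n,\theta}$ minimize $\sum_{i\le n_1}\ell(f(X_i),Y_i)$ over $f\in\F_\theta$. Then let $\eta_n$ minimize $\sum_{i>n_1}\ell(f(X_i),Y_i)$ over $f\in\{\eta_{n,\theta}:\theta\in\Theta_n\}$. Ties are broken by a fixed order. The classifier $\one\{\eta_n\ge1/2\}$ is called
\[
f_n^{LS}\ \text{ if }\ \ell(t,y)=(t-y)^2,\qquad f_n^{01}\ \text{ if }\ \ell(t,y)=\one\big\{\one\{t\ge1/2\}\ne y\big\}.
\]

\section{Main results}\label{s4}

The first two assumptions are those of Kohler and Walter (2022).

\begin{assumption}\label{a1}
For each $s$ there is a $(p,C)$-smooth $g_{0,s}:\R\to[0,1]$ such that $f_{0,s}$ takes the value $g_{0,s}(t)$ on the constant function $t$, for all $t\in[0,1]$.
\end{assumption}

\begin{assumption}\label{a2}
There are $\epsilon_\lambda\in[0,1]$, $c_0>1$ and a measurable set $A$ with $\PP\{\Phi\in A\}=1$ such that
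\[
|f_{0,s}(\phi_{w,\alpha})-g_{0,s}(\phi(z))|\le\epsilon_\lambda
\]
for all $\phi\in A$, all $s$ and $\alpha$, and all $w\in D'$, $z\in C_1$ with $\|w-z\|_\infty\le c_0/\lambda$.
\end{assumption}

We will replace Assumption \ref{a2} by the following one.

\begin{assumption}\label{a3}
There are $\epsilon,\delta\in[0,1]$ and a measurable set $A$ with $\PP\{\Phi\in A\}=1$ such that for all $\phi\in A$ and all $s$, with $x=g_\lambda(\phi)$:

\noindent\textbf{a)} $|f_{0,s}(\phi_{w,\alpha})-g_{0,s}(\tilde x(w))|\le\epsilon$ for all $w\in D$ and all $\alpha$;

\noindent\textbf{b)} $|g_{0,s}(\tilde x(w))-g_{0,s}(\tilde x(w'))|\le\delta$ whenever $w$ and $w'$ lie in a common cell.
\end{assumption}

Part b) is no restriction if $\delta=1$.

\begin{lemma}\label{weaker}
Assumption \ref{a2} implies Assumption \ref{a3} with $\epsilon=\epsilon_\lambda$ and $\delta=\min\{1,2\epsilon_\lambda\}$.
\end{lemma}

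We say that the \emph{margin condition} holds with $\beta\ge0$ and $C_m\ge1$ if
\begin{equation}\label{margin}
\PP\{|\eta^{(\lambda)}(X)-1/2|\le t\}\le C_mt^\beta\qquad(t>0).
\end{equation}
For $\beta=0$ it is always true.

\begin{theorem}\label{upper}
Let $n\ge2$, $p\ge1$, $C>0$ and assume \eqref{par}. Let $\eta$ satisfy the model of Definition \ref{model} and Assumptions \ref{a1} and \ref{a3}.

\noindent\textbf{a)} With a constant $c_1$ depending only on $p$ and $C$,
\[
\RR(f_n^{LS})\le c_1^l\Big(n^{-\frac p{2p+1}}+\big(\delta^3/n\big)^{\frac p{2p+4}}+\epsilon\Big).
\]
\textbf{b)} If \eqref{margin} holds, then with a constant $c_2$ depending only on $p$, $C$, $\beta$ and $C_m$,
\[
\RR(f_n^{01})\le c_2^l\Big(n^{-\frac p{(2+\beta)p+1}}+\big(\delta^3/n\big)^{\frac p{(2+\beta)p+4}}+\epsilon\Big)^{1+\beta}.
\]
\end{theorem}

For the lower bounds fix $p,C,l,\lambda,h,\beta$ and $C_m$. Consider the distributions of $(\Phi,Y)$ which satisfy Definition \ref{model}, Assumption \ref{a1} and \eqref{margin}. Let $\mathcal P(\epsilon_\lambda,c_0)$ be the set of those which satisfy Assumption \ref{a2}, and $\mathcal Q(\epsilon,\delta)$ the set of those which satisfy Assumption \ref{a3}. The infima below are over all classifiers.

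\begin{theorem}\label{lower}
Let $p\ge1$, $C>0$, $l\in\N$ and $\beta\ge0$. There are $c_3>0$ and $C_*\ge1$, depending only on these four numbers and with $C_*=1$ if $\beta=0$, such that the following holds for all $C_m\ge C_*$, all $n\in\N$ and all $\lambda,h$ satisfying \eqref{par}.

\noindent\textbf{a)} For all $\epsilon_\lambda\in[0,1]$ and $c_0>1$,
\[
\inf_{f_n}\ \sup_{\mathcal P(\epsilon_\lambda,c_0)}\RR(f_n)\ge c_3\Big(n^{-\frac p{(2+\beta)p+1}}+\epsilon_\lambda\Big)^{1+\beta}.
\]
\textbf{b)} If $l\ge2$ and $h=2^{l+1}/(3\lambda)$, then for all $\epsilon,\delta\in[0,1]$,
\[
\inf_{f_n}\ \sup_{\mathcal Q(\epsilon,\delta)}\RR(f_n)\ge c_3\Big(n^{-\frac p{(2+\beta)p+1}}+\big(\delta^3/n\big)^{\frac p{(2+\beta)p+4}}+\epsilon\Big)^{1+\beta}.
\]
\end{theorem}

\begin{corollary}\label{cor}
For $C_m\ge C_*$ and $n\ge2$,
\[
\inf_{f_n}\ \sup_{\mathcal P(\epsilon_\lambda,c_0)}\RR(f_n)\asymp\Big(n^{-\frac p{(2+\beta)p+1}}+\epsilon_\lambda\Big)^{1+\beta},
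\]
with constants independent of $n,\lambda,h,c_0$ and $\epsilon_\lambda$. In particular ($\beta=0$), under the assumptions of Theorem 1 of Kohler and Walter (2022) the minimax rate is $n^{-p/(2p+1)}+\epsilon_\lambda$, and $f_n^{LS}$ attains it.
\end{corollary}

The better exponent does not depend on our choice of architecture.

\begin{theorem}\label{original}
Assume \eqref{par}, the model of Definition \ref{model} and Assumptions \ref{a1} and \ref{a2}. Let $f_n$ be the classifier in Theorem 1 of Kohler and Walter (2022), except that its depth parameter is $L_n=\lceil c_4n^{1/(4p+2)}\rceil$, with $c_4$ sufficiently large, instead of being of order $n^{2/(2p+4)}$. Then for $n\ge2$
\[
\RR(f_n)\le c_5\Big(\sqrt{\log\lambda}\,(\log n)^2\,n^{-\frac p{2p+1}}+\epsilon_\lambda\Big),
\]
where $c_4$ and $c_5$ do not depend on $n$, $\lambda$ and $\epsilon_\lambda$.
\end{theorem}

\begin{remark}
For fixed $l$, Assumption \ref{a2} forces $\eta(\phi)$ to be within $O(\epsilon_\lambda)$ of the maximum of one univariate function over the pixel values, see \eqref{collapse}. So it leaves little room for shapes when $\epsilon_\lambda$ is small. Assumption \ref{a3} does not have this drawback. Suppose that $f_{0,s}(\psi)=g_{0,s}(\psi(0))$ and that the images agree on $D$ with the bilinear interpolations of their pixel values, which are arbitrary. Then $\epsilon=0$, and Theorem \ref{upper} gives the rate $n^{-p/(2p+4)}$ at every resolution, with no error term. In this example $\epsilon_\lambda$ is in general of order one.
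\end{remark}

\begin{remark}
Suppose that the images have uniformly bounded derivatives up to order two, and that $f_{0,s}(\psi)$ is $g_{0,s}$ applied to $\psi(0)$ or to the mean of $\psi$. Taylor's formula gives $\epsilon=O(\lambda^{-2})$ and $\delta=O(\lambda^{-1})$, whereas $\epsilon_\lambda$ is in general of order $\lambda^{-1}$. Theorem \ref{upper} yields the rate $n^{-p/(2p+1)}+(\lambda^3n)^{-p/(2p+4)}+\lambda^{-2}$.
\end{remark}

\begin{remark}
The constants in Theorem \ref{upper} are polynomial in $2^l$, as is the constant in \eqref{old}. We do not claim that the dependence on $l$ is optimal. We also leave open whether the middle term of \eqref{general} is needed for $l=1$, which does not affect Corollary \ref{cor}. As in \eqref{old}, the estimates are exact minimizers of an empirical risk, and their computation is not studied.
\end{remark}

\section{Proofs}\label{s5}

\subsection{An approximation result}

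In this subsection the assumptions of Theorem \ref{upper} are in force, and $\rho=2^{-m}$ for some $m\in\N$. The goal is the following lemma.

\begin{lemma}\label{approx}
There is a function $f$ of the form \eqref{cnn} with $l'=l$, $j\in\{1,\dots,n\}$, $r\le K$ and $L\le K(\rho^{-1}+\delta^3\rho^{-4})$ such that
\[
|f(g_\lambda(\phi))-\eta(\phi)|\le K(\rho^p+1/n)+\Lambda^l\epsilon\qquad(\phi\in A).
\]
\end{lemma}

Its proof is given after two auxiliary results. We describe networks by programs. A \emph{program of size $R$ and length $S$} works on $R$ real registers, of which $d$ initially hold the input and the others hold zero. It performs $S$ steps. A step either applies an affine map with coefficients in $\frac12\Z\cap[-R,R]$ to the vector of registers, or applies $\sigma$ to one register. The output is the final content of one register. If each register $t$ is represented by the two neurons $\sigma(t)$ and $\sigma(-t)$, each step becomes one layer. Hence the program computes an element of $\NN_d(S+1,2R)$.

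Two operations can be done with bounded size and length $O(m)$.

(P1) \emph{Multiplication by a fixed number $k2^{-i}$, where $k\in\Z$, $|k|\le2^{cm}$ and $0\le i\le cm$.} Use Horner's scheme for the binary digits of $k$, and then halve $i$ times.

(P2) \emph{Computation of all monomials of bounded degree in $z\in[0,1]^d$ with error at most $2^{-cm}$, for any given $c$.} For $t\in[0,1]$ let $s_0=t$ and $s_{i+1}=s_i/2-\sigma(s_i-4^{-i}/2)$, where $4^{-i}$ is kept in a register. Then $4^is_i$ is the $i$-th iterate of the tent map, and $|t-\sum_{i=1}^ks_i-t^2|\le4^{-k-1}$ (Yarotsky (2017), proof of Proposition 2). Products are obtained from $tt'=2(\frac{t+t'}2)^2-\frac12t^2-\frac12t'^2$, followed by the truncation $T$. A monomial needs a bounded number of products.

\begin{lemma}\label{walk}
Let $g:\R^d\to[0,1]$ be $(p,C)$-smooth. Let $z_1,\dots,z_M\in\rho\Z^d\cap[0,1]^d$ satisfy $\|z_{j+1}-z_j\|_\infty\le\rho$ for all $j<M$. There is a program of size at most $c$ and length at most $c(M+m)$ which computes a function $\hat g$ with values in $[0,1]$ such that
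\[
|\hat g(z)-g(z)|\le c_6\rho^p\qquad\text{for all }z\in[0,1]^d\text{ with }\min_j\|z-z_j\|_\infty\le\rho .
\]
Here $c_6=c_6(p,C)\ge1$.
\end{lemma}

\begin{proof}
Let $\zeta=2^{-\lceil mp\rceil}\in(\rho^p/2,\rho^p]$, and let $\nu$ be the smallest even integer with $\nu\ge p$.

\emph{Step 1: Polynomial minorants.} Take the Taylor polynomial of degree $q$ of $u\mapsto g(z_j+\rho u)/\zeta$ at $0$ and round its coefficients to integers. Call the result $P_j$. By Taylor's theorem there is an integer $J=J(p,C)$ with
\[
|g(z_j+\rho u)/\zeta-P_j(u)|\le c\|u\|^p+\sum_{|\mathbf k|\le q}|u^{\mathbf k}|\le J(1+\|u\|^\nu)\qquad(u\in\R^d).
\]
The polynomial $Q_j(u)=P_j(u)-J(1+\|u\|^\nu)$ has degree at most $\nu$ and integer coefficients bounded by $c/\zeta$. It satisfies
\begin{equation}\label{minor}
0\le g(z_j+\rho u)/\zeta-Q_j(u)\le2J(1+\|u\|^\nu)\qquad(u\in\R^d).
\end{equation}
Put $u_j=(z-z_j)/\rho$. If $\|u_j\|_\infty\le1$ for some $j$, then \eqref{minor} gives
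\begin{equation}\label{maxpoly}
g(z)-c\zeta\le\max_{j\le M}\zeta Q_j(u_j)\le g(z).
\end{equation}

\emph{Step 2: Passing from $j$ to $j+1$.} Let $k_j=(z_{j+1}-z_j)/\rho\in\{-1,0,1\}^d$, so that $u_{j+1}=u_j-k_j$. The polynomial $\Delta_j(u)=Q_{j+1}(u)-Q_j(u+k_j)$ has integer coefficients. On $[-1,1]^d$ both of its terms are within $c$ of $g(z_{j+1}+\rho u)/\zeta$, by \eqref{minor}. So $\Delta_j$ is bounded by $c$ there, and therefore its coefficients are bounded by $c$.

Suppose that registers hold the numbers
\begin{equation}\label{state}
\zeta u_j^{\mathbf k}\quad(|\mathbf k|\le\nu),\qquad\zeta Q_j(u_j),\qquad\max_{i\le j}\zeta Q_i(u_i).
\end{equation}
By the binomial theorem, the $\zeta u_{j+1}^{\mathbf k}$ are linear combinations of the $\zeta u_j^{\mathbf k}$ with bounded integer coefficients. Next, $\zeta Q_{j+1}(u_{j+1})=\zeta Q_j(u_j)+\zeta\Delta_j(u_{j+1})$ is a linear combination of registers with bounded integer coefficients. The maximum is updated by $\max\{t,t'\}=t+\sigma(t'-t)$. So a bounded number of steps turns \eqref{state} for $j$ into \eqref{state} for $j+1$.

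\emph{Step 3: Initialization.} For $j=1$ the numbers \eqref{state} are linear combinations of the monomials $z^{\mathbf k}$, $|\mathbf k|\le\nu$, with coefficients as in (P1). Given the monomials, they are computed in $cm$ steps. We run this program on approximations $\xi_{\mathbf k}$ from (P2) with $|\xi_{\mathbf k}-z^{\mathbf k}|\le\rho^{p+\nu}$.

Write $\zeta Q_j((z-z_j)/\rho)=\sum_{\mathbf k}w_{j,\mathbf k}z^{\mathbf k}$. By \eqref{minor} this polynomial is bounded by $c\rho^{-\nu}$ on $[0,1]^d$, so $|w_{j,\mathbf k}|\le c\rho^{-\nu}$. The value which the program computes in place of $\zeta Q_j(u_j)$ is a linear function of $\xi=(\xi_{\mathbf k})_{|\mathbf k|\le\nu}$. It equals $\sum_{\mathbf k}w_{j,\mathbf k}\xi_{\mathbf k}$ whenever $\xi$ is an exact vector of monomials. Such vectors span the whole space, so the same formula holds for every $\xi$. Thus each term of the maximum in \eqref{maxpoly} is computed with error at most $c\rho^p$. Applying $T$ to the final maximum gives $\hat g$.
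\end{proof}

For $y\in\R^{4^l}$ put
\[
F_{k,s}(y)=H_{k,s}\big(g_{0,1}(y_1),\dots,g_{0,4^l}(y_{4^l})\big),\qquad F=F_{l,1}.
\]
For the maximum norm, $H_{k,s}$ has Lipschitz constant $\Lambda^k$ and $F_{k,s}$ has Lipschitz constant $\Lambda^{k+1}$. We will need $F$ only on the set
\[
\mathcal Y=\Big\{y\in[0,1]^{4^l}:\ \max_s|g_{0,s}(y_s)-g_{0,s}(t)|\le2^{l+1}\delta\ \text{ for some }t\in[0,1]\Big\}.
\]

\begin{lemma}\label{tube}
There are $r\le K$, $L\le K(\rho^{-1}+\delta^3\rho^{-4})$ and $N\in\NN_{4^l}(L,r)$ with $|N-F|\le K\rho^p$ on $\mathcal Y$.
\end{lemma}

\begin{proof}
Approximate each $g_{0,s}$ on $[0,1]$ by Lemma \ref{walk} with the points $0,\rho,2\rho,\dots,1$. Now let $k\ge1$. The curve
\[
\Gamma_{k,s}(t)=\big(F_{k-1,4s-3},\dots,F_{k-1,4s}\big)(t,\dots,t)\in[0,1]^4\qquad(t\in[0,1])
\]
has Lipschitz constant $\Lambda^l$. Put
\[
\tau=\min\big\{1,\ \Lambda^l2^{l+1}\delta+c_6(l+1)\Lambda^l\rho\big\}\ge\rho,
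\]
\[
U_{k,s}=\big\{z\in[0,1]^4:\ \|z-\Gamma_{k,s}(t)\|_\infty\le\tau\text{ for some }t\in[0,1]\big\}.
\]
This set is connected, since it contains the curve and is a union of convex sets which meet the curve. Let $S$ be the set of points of $\rho\Z^4\cap[0,1]^4$ whose closed cube of radius $\rho/2$ meets $U_{k,s}$. These cubes cover $U_{k,s}$. Hence $S$ is a connected graph if points at maximum distance $\rho$ are joined. Going around a spanning tree gives a walk of at most $2|S|$ points which visits all of $S$.

There are at most $2\Lambda^l/\tau$ parameters $t_i$ such that every $t\in[0,1]$ is within $\tau/\Lambda^l$ of one of them. Every point of $S$ is within $2\tau+\rho/2$ of some $\Gamma_{k,s}(t_i)$. Therefore
\[
|S|\le\frac{2\Lambda^l}\tau\Big(\frac{6\tau}\rho\Big)^4\le K\big(\rho^{-1}+\delta^3\rho^{-4}\big).
\]
Lemma \ref{walk} yields a $[0,1]$-valued $\hat g_{k,s}$ with $|\hat g_{k,s}-g_{k,s}|\le c_6\rho^p$ on $U_{k,s}$.

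Define $\hat F_{k,s}$ like $F_{k,s}$, with all $g_{k,s}$ replaced by $\hat g_{k,s}$. We claim that
\[
|\hat F_{k,s}(y)-F_{k,s}(y)|\le c_6(k+1)\Lambda^k\rho^p\qquad(y\in\mathcal Y).
\]
This is true for $k=0$. Assume it for $k-1$, and let $t$ belong to $y$ as in the definition of $\mathcal Y$. Let $z$ and $\hat z$ be the arguments of $g_{k,s}$ in $F_{k,s}(y)$ and of $\hat g_{k,s}$ in $\hat F_{k,s}(y)$. Both lie in $[0,1]^4$, and
\[
\|z-\Gamma_{k,s}(t)\|_\infty\le\Lambda^{k-1}2^{l+1}\delta,\qquad\|\hat z-z\|_\infty\le c_6k\Lambda^{k-1}\rho^p .
\]
Since $\rho^p\le\rho$, we get $\hat z\in U_{k,s}$. Hence $|\hat g_{k,s}(\hat z)-g_{k,s}(z)|\le c_6\rho^p+\Lambda\|\hat z-z\|_\infty$, which proves the claim.

To compute $N=\hat F_{l,1}$, run the fewer than $2\cdot4^l$ programs one after another, each on its own registers. As $m\le\rho^{-1}$, size and length are as asserted.
\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
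Let $\phi\in A$ and $x=g_\lambda(\phi)$. For $v\in V$ and $0\le a\le1/(\sqrt2\lambda)$ put $y(v,\alpha,a)=(\tilde x(v+a\,\rot_\alpha e_s))_s$. Assumption \ref{a3} a) gives
\begin{equation}\label{interp}
\Big|\eta(\phi)-\sup_{v\in V,\,\alpha}F(y(v,\alpha,h_0))\Big|\le\Lambda^l\epsilon .
\end{equation}
By \eqref{inD}, the segment from $v$ to $v+a\,\rot_\alpha e_s$ lies in $D$ and crosses at most $2^{l-1}$ grid lines of each direction. So it consists of at most $2^l+1$ pieces, each contained in a cell. Assumption \ref{a3} b) gives
\begin{equation}\label{chain}
|g_{0,s}(y_s(v,\alpha,a))-g_{0,s}(\tilde x(v))|\le(2^l+1)\delta ,
\end{equation}
and thus $y(v,\alpha,a)\in\mathcal Y$.

Choose $j\le n$ such that $a=j/(\sqrt2n\lambda)$ satisfies $|a-h_0|\le1/(n\lambda)$. For each $(v,\alpha)$ there is $(v',\alpha')\in V_n\times A_n$ with $\|v-v'\|_\infty\le1/(n\lambda)$ and $|\alpha-\alpha'|\le2\pi/n$. For any two such pairs, $\|e_s\|\le2^l$ gives
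\[
\|(v+h_0\rot_\alpha e_s)-(v'+a\,\rot_{\alpha'}e_s)\|_\infty\le\frac{1+2^l+2\pi2^l}{n\lambda}.
\]
The function $\tilde x$ has Lipschitz constant $2\lambda$ for the maximum norm. Hence the supremum in \eqref{interp} differs by at most $K/n$ from the maximum of $F(y(v',\alpha',a))$ over $V_n\times A_n$. Replacing $F$ by $T\circ N$, with $N$ from Lemma \ref{tube}, changes this maximum by at most $K\rho^p$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $\ell$ be one of the two losses of Section \ref{s3}. For a $[0,1]$-valued function $f$ put
\[
Z_f=\ell(f(X),Y)-\ell(\eta^{(\lambda)}(X),Y)\in[-1,1],\qquad\EE(f)=\E Z_f\in[0,1].
\]
The next lemma is standard, cf.\ Massart and N\'ed\'elec (2006).

\begin{lemma}\label{erm}
Let $\F$ be a finite class and suppose that $\E Z_f^2\le B\,\EE(f)^\vartheta$ for all $f\in\F$, where $\vartheta\in[0,1]$ and $0^0=1$. A minimizer $\hat f$ over $\F$ of the empirical risk of $k$ independent observations satisfies
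\[
\E\,\EE(\hat f)\le3\min_{f\in\F}\EE(f)+c(B,\vartheta)\Big(\frac{1+\log|\F|}k\Big)^{\frac1{2-\vartheta}}.
\]
\end{lemma}

\begin{proof}
Let $t>0$ and $u=(t+\log(2|\F|))/k$, and let $\bar Z_f$ be the empirical mean of $Z_f$. By Bernstein's inequality and Young's inequality, with probability at least $1-e^{-t}$ all $f\in\F$ satisfy
\[
|\bar Z_f-\EE(f)|\le\sqrt{2B\EE(f)^\vartheta u}+2u\le\tfrac12\EE(f)+c'\big(u^{\frac1{2-\vartheta}}+u\big),
\]
where $c'=c'(B,\vartheta)\ge1$. On this event $\bar Z_{\hat f}\le\bar Z_f$ implies $\EE(\hat f)\le3\EE(f)+8c'u^{1/(2-\vartheta)}$ if $u\le1$. For $u>1$ the last inequality is trivial. Now integrate over $t$.
\end{proof}

For the squared loss, $\EE(f)=\E|f(X)-\eta^{(\lambda)}(X)|^2$ and $\E Z_f^2\le4\EE(f)$, so we may take $\vartheta=1$. For the misclassification loss, \eqref{margin} gives
\[
\E Z_f^2=\PP\big\{\one\{f(X)\ge1/2\}\ne f^*(X)\big\}\le C_mt^\beta+\frac{\EE(f)}{2t}\qquad(t>0).
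\]
Letting $t$ tend to $\EE(f)^{1/(1+\beta)}$ shows that we may take $\vartheta=\beta/(1+\beta)$ and $B=C_m+1$.

We treat both parts together, with $\beta=0$ in part a). Put
\[
\gamma=\max\Big\{n^{-\frac p{(2+\beta)p+1}},\ (\delta^3/n)^{\frac p{(2+\beta)p+4}}\Big\}\in[1/n,1]
\]
and choose $m\in\N$ with $\gamma^{1/p}/2\le\rho=2^{-m}\le\gamma^{1/p}$. Then
\[
\rho^{-1}+\delta^3\rho^{-4}\le2\gamma^{-1/p}+16\delta^3\gamma^{-4/p}\le18n\gamma^{2+\beta},
\qquad1+\log n\le c\,n^{\frac1{(2+\beta)p+1}}\le c\,n\gamma^{2+\beta}.
\]
Let $f$ and $\theta=(l,j,L,r)$ be given by Lemma \ref{approx}. We have $\max\{l,L,r\}\le Kn\gamma^{2+\beta}$. If $\theta\notin\Theta_n$, it follows that $K\gamma^{1+\beta}\ge K\gamma^{2+\beta}>1$, and the assertion is trivial. So let $\theta\in\Theta_n$. By \eqref{count},
\[
1+\log|\F_\theta|+\log|\Theta_n|\le Kn\gamma^{2+\beta}.
\]
Taking conditional expectations given $X$ in Lemma \ref{approx} shows that
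\begin{equation}\label{unif}
|f(X)-\eta^{(\lambda)}(X)|\le\Delta:=K\gamma+\Lambda^l\epsilon\qquad\text{almost surely.}
\end{equation}
Both parts of the sample have size at least $n/3$. Apply Lemma \ref{erm} to the second part, conditionally on the first, and then to the first part with the class $\F_\theta$. This gives
\[
\E\,\EE(\eta_n)\le9\,\EE(f)+K\gamma^{\frac{2+\beta}{2-\vartheta}} .
\]
In part a) the right-hand side is at most $9\Delta^2+K\gamma^2$, and
\[
\RR(f_n^{LS})\le2\E|\eta_n(X)-\eta^{(\lambda)}(X)|\le2\sqrt{\E\,\EE(\eta_n)}\le K(\gamma+\epsilon).
\]
In part b) we have $(2+\beta)/(2-\vartheta)=1+\beta$ and $\RR(f_n^{01})=\E\,\EE(\eta_n)$. By \eqref{unif}, $\one\{f\ge1/2\}$ and $f^*$ can differ only where $|\eta^{(\lambda)}-1/2|\le\Delta$. Hence $\EE(f)\le2C_m\Delta^{1+\beta}$, and the assertion follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}

We start with a version of Assouad's lemma.

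\begin{lemma}\label{assouad}
Let $M\in\N$, $\gamma\in(0,1]$ and $a\in(0,1/12]$ with $n\gamma^{2+\beta}\le M$. For each $\omega\in\{-1,1\}^M$ let an a posteriori probability $\eta_\omega$ and images $\phi_{\omega,1},\dots,\phi_{\omega,M}$ be given. Assume that the vectors $x_j=g_\lambda(\phi_{\omega,j})$ are distinct, nonzero and independent of $\omega$, and that
\[
\eta_\omega(\phi_{\omega,j})=\tfrac12+\omega_ja\gamma\qquad(j=1,\dots,M).
\]
Assume also that the value of $\eta_\omega$ at the zero image is independent of $\omega$ and at most $\frac12-a$. Let $P_\omega$ have a posteriori probability $\eta_\omega$, and let it give mass $\gamma^\beta/M$ to each $\phi_{\omega,j}$ and the remaining mass to the zero image. Then each $P_\omega$ satisfies \eqref{margin} for $C_m\ge a^{-\beta}$, and every classifier has $\RR(f_n)\ge a\gamma^{1+\beta}/2$ under some $P_\omega$.
\end{lemma}

\begin{proof}
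Under $P_\omega$ the pixels determine the image, so $\eta^{(\lambda)}(X)=\eta_\omega(\Phi)$. The probability in \eqref{margin} is $0$ for $t<a\gamma$, it is $\gamma^\beta$ for $a\gamma\le t<a$, and it is at most $1$ for $t\ge a$. So it is at most $(t/a)^\beta$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence of the laws of the observed data is at most
\[
n\,\frac{\gamma^\beta}M\,\frac{(2a\gamma)^2}{1/4-a^2\gamma^2}\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Thus, for each $j$, the probability of $f_n(x_j)\ne\one\{\omega_j=1\}$ is at least $1/4$ on average over $\omega$. Each such error adds $2a\gamma\cdot\gamma^\beta/M$ to the excess risk.
\end{proof}

Fix a compactly supported $C^\infty$ function $\chi:\R\to[-3,3]$ with $\chi(t)=t$ on $[-2,2]$. Fix $\mu=\mu(p)\in(0,1/6]$ such that $\mu\chi$ is $(p,1/3)$-smooth.

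\begin{lemma}\label{realize}
There are $\kappa=\kappa(p,C)\in(0,1)$ and $\kappa_*=\kappa_*(p,C,l)\in(0,1)$ with the following property. For all $(p,1)$-smooth functions $B_1,\dots,B_{4^{l-1}}:\R^4\to[-1,1]$ there is a model as in Definition \ref{model}, satisfying Assumption \ref{a1}, with $f_{0,s}(\psi)=\frac12+\kappa\psi(0)$ and
\[
\eta(\phi)=\frac12+\kappa_*\sup_{v\in V,\,\alpha}\ \sum_{s=1}^{4^{l-1}}B_s(y_{4s-3},\dots,y_{4s}),\qquad\text{where }y_i=\phi(v+h_0\rot_\alpha e_i).
\]
\end{lemma}

\begin{proof}
Put $g_{0,s}=\frac12+\kappa\chi$, and $g_{k,s}(z)=\frac12+\kappa\chi(z_1+z_2+z_3+z_4-2)$ for $k\ge2$. For small $\kappa\le1/6$ these functions are $(p,C)$-smooth with values in $[0,1]$. With $\kappa'=\min\{1/2,C\kappa^p\}$, the same holds for
\[
g_{1,s}(z)=\tfrac12+\kappa'B_s\big((z_1-\tfrac12)/\kappa,\dots,(z_4-\tfrac12)/\kappa\big).
\]
All arguments of $\chi$ that occur lie in $[-2,2]$. So the formula holds with $\kappa_*=\kappa'\kappa^{l-1}$.
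\end{proof}

Let $\Psi:\R^4\to[0,1/12]$ be a $C^\infty$ function with support in $[-1/8,1/8]^4$ and $\Psi(0)>0$. For $\rho\in(0,1]$ and points $z_1,\dots,z_M\in[1/4,3/4]^4$ with mutual maximum distance at least $\rho$, put
\[
W_\omega(y)=\rho^p\sum_{j=1}^M\omega_j\Psi\big((y-z_j)/\rho\big).
\]
The summands have disjoint supports, and $p\ge1$. Hence, after multiplying $\Psi$ by a small constant depending only on $p$, we may assume that $\Psi$ and all such $W_\omega$ are $(p,1/3)$-smooth and have Lipschitz constant $1/12$ for the maximum norm. Note that $W_\omega(z_j)=\omega_j\Psi(0)\rho^p$, that $W_\omega(0)=0$, and that $\Psi=0$ on $[1/4,3/4]^4$.

We now give one construction for each term of the rate. In each of them, the functions $B_s$ which are not mentioned are zero, and $A$ is the finite support of $\Phi$.

\medskip
\emph{Step 1: Constant images.} Let $M=\lceil n^{1/((2+\beta)p+1)}\rceil$, $\rho=1/(2M)$ and $\gamma=\rho^p$, so that $n\gamma^{2+\beta}\le M$. Let $\phi_{\omega,j}$ be the constant image $t_j=1/4+j\rho$, let $z_j=(t_j,t_j,t_j,t_j)$, and take $B_1=W_\omega-\Psi$. Lemma \ref{assouad} applies with $a=\kappa_*\Psi(0)$. Assumption \ref{a2} holds with $\epsilon_\lambda=0$ for every $c_0$, and Assumption \ref{a3} holds with $\epsilon=\delta=0$. As $\gamma\ge4^{-p}n^{-p/((2+\beta)p+1)}$, this gives the first term in a) and in b).

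\medskip
\emph{Step 2: Detail hidden between the pixels.} Let $\epsilon\in(0,1]$, $\gamma=\epsilon$ and $M=n$. Choose $v\in V$ and $\alpha$ with $w_0=v+h_0\rot_\alpha e_1\notin G_\lambda$. This is possible because $e_1\ne0$ and $G_\lambda$ is finite. Let $\varphi:C_1\to[0,1]$ be continuous with $\varphi=0$ on $G_\lambda$ and $\varphi(w_0)=1$. With distinct numbers $t_1,\dots,t_M\in[\frac12-\frac\epsilon4,\frac12-\frac\epsilon8]$ put
\[
\phi_{\omega,j}=(1-\varphi)\,t_j+\varphi\,\big(\tfrac12+\omega_j\tfrac\epsilon8\big),\qquad B_1(y)=\mu\chi(y_1-\tfrac12).
\]
All pixels of $\phi_{\omega,j}$ equal $t_j$. Its maximum is $\frac12+\omega_j\epsilon/8$ and is attained at $w_0$. Hence $\eta(\phi_{\omega,j})=\frac12+\kappa_*\mu\omega_j\epsilon/8$, and $\eta=\frac12-\kappa_*\mu/2$ at the zero image. Lemma \ref{assouad} applies with $a=\kappa_*\mu/8$.

Each image oscillates by at most $\epsilon$. So Assumption \ref{a2} holds with $\epsilon_\lambda=\epsilon$ for every $c_0$, and Assumption \ref{a3} holds with this $\epsilon$ and $\delta=0$. This gives the last term in a) and in b). Observe that here $\eta$ does not depend on $\omega$.

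\medskip
\emph{Step 3: Images with contrast $\delta$.} Let $l\ge2$, $h_0=2/(3\lambda)$ and $\delta\in(0,1]$. We use a bright and a dark pixel to fix the position and the angle at which the supremum in Definition \ref{model} is attained. Four other pixels carry the signal.

Take coordinates with unit length $1/\lambda$ and origin at a corner of $V$. Then $\{-1,0,1\}^2\subseteq G_\lambda\subseteq\Z^2$, and for $v=0$, $\alpha=0$ the leaves have centers $\frac23e_s$. Since $l\ge2$, the four points of $S=\{\frac13,1\}^2$ are the centers of one group of leaves $4s-3,\dots,4s$. The points $P=(-1,1)$ and $Q=(1,-1)$ are centers of leaves in two other groups. Denote the corresponding coordinates of $y$ by $y_S\in\R^4$, $y_P$ and $y_Q$.

Put $\tau=\delta/8$, $\rho=(2^{-20}\delta^3/n)^{1/((2+\beta)p+4)}$ and $\gamma=\rho^p$. Let $z_1,\dots,z_M$ be the points
\[
(t,\,t+u_2,\,t+u_3,\,t+u_4),\qquad t\in(\tfrac38+\rho\N_0)\cap[\tfrac38,\tfrac58],\quad u_2,u_3,u_4\in\rho\N_0\cap[0,\tfrac\tau8].
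\]
Their mutual distance is at least $\rho$, and
\[
M\ge\frac1{4\rho}\Big(\frac\delta{64\rho}\Big)^3=2^{-20}\delta^3\rho^{-4}=n\gamma^{2+\beta}.
\]

Given $z_j$ with first coordinate $t$, define pixel values $x_j$ as follows. The pixels in $\{0,1\}^2$ are chosen such that $\tilde x_j$ takes the values $z_j$ on $S$. An affine function $\psi$ on $\R$ satisfies $\psi(0)=\frac32\psi(\frac13)-\frac12\psi(1)$. Applying this in both coordinates shows that these four pixel values are within $4\cdot\tau/8=\tau/2$ of $t$. Pixel $P$ gets the value $t+\tau$, pixel $Q$ gets $t-\tau$, and all other pixels get $t$. Let $\phi_{\omega,j}=\phi_j$ be $\tilde x_j$ composed with the nearest point projection onto $D$. Its values lie in $[t-\tau,t+\tau]\subseteq[1/4,3/4]$. Assumption \ref{a3} holds with $\epsilon=0$ and the given $\delta$.

In Lemma \ref{realize} use $\mu W_\omega(y_S)$, $\mu(\chi(y_P)-2\tau)$ and $-\mu\chi(y_Q)$ for the three groups, and in addition subtract $\Psi$ from $B_1$. At the zero image, $\eta_\omega=\frac12-\kappa_*(2\mu\tau+\Psi(0))$. Furthermore
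\begin{equation}\label{pose}
\eta_\omega(\phi_j)=\frac12+\kappa_*\mu\sup_E\Big\{\phi_j(EP)-\phi_j(EQ)-2\tau+W_\omega\big((\phi_j(Ew))_{w\in S}\big)\Big\},
\end{equation}
where $E$ ranges over the motions $w\mapsto v+\rot_\alpha w$ with $v\in V$. We show that the supremum is attained at the identity, where the expression in braces equals $W_\omega(z_j)$. Put
\[
\Delta=\max\{\|EP-P\|_\infty,\|EQ-Q\|_\infty\},\qquad\Delta'=\min\{1,\Delta\}.
\]
The weight of pixel $P$ in $\tilde x_j(w)$ is at most $1-\min\{1,\|w-P\|_\infty\}$, and all other pixels are at most $t+\tau/2$. So $\phi_j(w)\le t+\tau-\frac\tau2\min\{1,\|w-P\|_\infty\}$ on $D$. The analogous lower bound holds with $Q$. Therefore
\begin{equation}\label{loss}
\phi_j(EP)-\phi_j(EQ)-2\tau\le-\tfrac\tau2\Delta' .
\end{equation}

Identify $\R^2$ with $\mathbb C$. Then $w\mapsto Ew-w$ is complex affine, so
\[
Ew-w=\frac{w-Q}{P-Q}(EP-P)+\frac{P-w}{P-Q}(EQ-Q).
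\]
For $w\in S$ both fractions have modulus at most one, whence $\|Ew-w\|\le2\sqrt2\Delta$. Horizontally or vertically adjacent pixel values differ by at most $3\tau/2$. So $\phi_j$ has Euclidean Lipschitz constant $3\tau/\sqrt2$ on $D$. Its oscillation is $2\tau$, and hence $|\phi_j(Ew)-\phi_j(w)|\le6\tau\Delta'$ for $w\in S$. Since $W_\omega$ has Lipschitz constant $1/12$,
\begin{equation}\label{gain}
W_\omega\big((\phi_j(Ew))_{w\in S}\big)\le W_\omega(z_j)+\tfrac\tau2\Delta' .
\end{equation}
By \eqref{pose}, \eqref{loss} and \eqref{gain}, $\eta_\omega(\phi_j)=\frac12+\kappa_*\mu\Psi(0)\omega_j\gamma$. Lemma \ref{assouad} applies with $a=\kappa_*\mu\Psi(0)$ and gives the middle term in b).

\medskip
Let $C_*$ be the largest of the three values of $a^{-\beta}$. The classes $\mathcal P$ and $\mathcal Q$ grow with $\epsilon_\lambda$, $\epsilon$ and $\delta$, and a sum of at most three terms is at most three times the largest one. Both assertions follow.\hfill$\Box$

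\subsection{Proofs of Lemma \ref{weaker} and Corollary \ref{cor}}

\begin{proof}[Proof of Lemma \ref{weaker}]
Let $\phi\in A$ and let $w,w'$ lie in a common cell. The number $\tilde x(w')$ is a convex combination of the values of $\phi$ at the corners of this cell. By the intermediate value theorem it equals $\phi(z)$ for some $z$ in the cell. Since $\|w-z\|_\infty\le1/\lambda$ and $w\in D'$, Assumption \ref{a2} gives
\[
|f_{0,s}(\phi_{w,\alpha})-g_{0,s}(\tilde x(w'))|\le\epsilon_\lambda .
\]
The choice $w'=w$ gives a). The triangle inequality then gives b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\nu=(2+\beta)p$. A weighted geometric mean is at most the maximum, so
\[
(\delta^3/n)^{\frac p{\nu+4}}=(\delta^p)^{\frac3{\nu+4}}\big(n^{-\frac p{\nu+1}}\big)^{\frac{\nu+1}{\nu+4}}\le\max\big\{\delta^p,\ n^{-\frac p{\nu+1}}\big\}.
\]
By Lemma \ref{weaker}, Theorem \ref{upper} applies with $\epsilon=\epsilon_\lambda$ and $\delta^p\le\delta\le2\epsilon_\lambda$. This gives the upper bound. The lower bound is Theorem \ref{lower} a).
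\end{proof}

\subsection{Proof of Theorem \ref{original}}

In this subsection constants may also depend on $l$, on $c_0$ and on the fixed architecture parameters. We use two known results.

(K1) Let $\F$ be the CNN class of Kohler and Walter (2022), with $L$ convolutional layers. Their Lemmas 5, 6 and 10 show that the least squares plug-in classifier satisfies
\[
\RR(f_n)^2\le c\,\frac{L^2\log(L\lambda)(\log n)^3}n+c\inf_{f\in\F}\E|f(X)-\eta^{(\lambda)}(X)|^2 .
\]
The constant does not depend on $n$, $\lambda$ and $L$. In their Theorem 1, $L=\frac{4^{l+1}-1}3(L_n+1)$, the number of channels is a sufficiently large constant, the weights are arbitrary real numbers, and max-pooling is over $V\cap G_\lambda$.

(K2) Let $G:\R\to[0,1]$ be $(p,C')$-smooth. For all sufficiently large $L'$ there is a ReLU network $N$ with $L'$ hidden layers, of a width depending only on $p$, such that $|N-G|\le c(p,C')L'^{-2p}$ on $[0,1]$. This is the case $d=1$ of Theorem 2 b) in Kohler and Langer (2021).

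Put $G(t)=F(t,\dots,t)$. All $g_{k,s}$ are $(p,C)$-smooth with bounded derivatives up to order $q$, and $p\ge1$. By the chain rule, $G$ is $(p,C')$-smooth with $C'=C'(p,C,l)$.

Let $\epsilon$ and $\delta$ be as in Lemma \ref{weaker}, and let $\phi\in A$ and $x=g_\lambda(\phi)$. For $v\in V$ let $u$ be a nearest point of $V\cap G_\lambda$. It shares a cell with $v$. So \eqref{chain} and Assumption \ref{a3} b) give $|F(y(v,\alpha,h_0))-G(x_u)|\le\Lambda^l(2^l+2)\delta$. Every $u\in V\cap G_\lambda$ arises in this way. With \eqref{interp} we obtain
\begin{equation}\label{collapse}
\Big|\eta(\phi)-\max_{u\in V\cap G_\lambda}G(x_u)\Big|\le\Lambda^l\big(\epsilon+2^{l+1}\delta\big)\le\Lambda^l(1+2^{l+2})\,\epsilon_\lambda .
\end{equation}

Take $N$ from (K2) with $L'=L_n$. The function $f(x)=\max_{u\in V\cap G_\lambda}\sigma(N(x_u))$ belongs to $\F$. To see this, let one of the parallel CNNs use only the central entries of its filters, and let the surplus layers and the final feedforward network pass on the nonnegative result. By \eqref{collapse}, almost surely
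\[
|f(X)-\eta^{(\lambda)}(X)|\le c\big(L_n^{-2p}+\epsilon_\lambda\big)\le c\big(n^{-\frac p{2p+1}}+\epsilon_\lambda\big).
\]
Moreover $L^2/n\le c\,n^{-2p/(2p+1)}$ and $\log(L\lambda)\le c\log n\log\lambda$. Now (K1) gives the assertion.\hfill$\Box$

\end{document}
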